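\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}

\title{The rate $k^{-(3p+2)}$ for separable convex problems\\ with a linear-system oracle:\\ an algorithm and a deterministic lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the dual $\vp(\lambda)=\frac1n\sum_i\phi_i(\la a_i,\lambda\ra)-\la b,\lambda\ra$ of a separable convex problem with $n$ variables and $m$ linear equality constraints. Each univariate function $\phi_i$ has an $M_p$-Lipschitz $p$-th derivative, and some minimizer satisfies $\|A^\top\lambda^*\|_\infty\le R$, with $M_p$ and $R$ known. We count products with $A$ and $A^\top$ and exact solves with matrices $ADA^\top$, where $D$ is positive diagonal. Optimal tensor methods reduce the objective residual at the rate $k^{-(3p+1)/2}$. We show that separability allows the rate $k^{-(3p+2)}$, with no tensor steps. For $p\ge1$, our method reaches residual $\e$ in $\tilde O\big(d^{1/3}+(d^pM_pR^{p+1}/\e)^{1/(3p+2)}\big)$ calls, where $d=n$ for its deterministic version and $d=m$ for its randomized version. For Lipschitz losses ($p=0$) it needs $\tilde O(1+\sqrt{M_0R/\e})$ calls, whereas smoothing gives $O(M_0R/\e)$. The method repeatedly makes the gradient of a smoothed dual small, and uses the resulting points to choose a new norm and a separate smoothing width for every term. We also prove that the deterministic bounds are optimal among deterministic methods with this oracle, up to logarithmic factors, when $M_0R/\e\le n$ for $p=0$ and when $n^{2/3}\le M_pR^{p+1}/\e\le n^{(p+2)/2}$ for $p\ge1$.
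\end{abstract}

\section{Introduction}

The black-box complexity of high-order convex optimization is now well understood. Tensor steps can be posed as convex problems~\cite{Nes21}. Combined with the scheme of Monteiro and Svaiter~\cite{MS}, they give the rate $k^{-(3p+1)/2}$ for functions with Lipschitz $p$-th derivative~\cite{BJLLS,Gas19,KG}, which matches the lower bounds~\cite{ASS,Nes21}. Dvurechensky, Ostroukhov, Gasnikov, Uribe and Ivanova~\cite{DOGUI} extended this rate, up to logarithms, to the norm of the gradient. Their aim was to solve linearly constrained problems, such as regularized optimal transport, through a highly smooth dual.

The duals that arise in such applications are not black boxes. Often the primal objective is separable and explicit, and the only expensive object is the constraint matrix. We ask what high-order smoothness is worth in this situation. Let $A=(a_1,\dots,a_n)\in\R^{m\times n}$ have rank $m$, and consider the problem
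\begin{equation}\label{eq:primal}
\min\Big\{\frac1n\sum_{i=1}^nf_i(x_i):\ \frac1nAx=b\Big\}
\end{equation}
together with its dual, in which $\phi_i=f_i^*$:
\begin{equation}\label{eq:dual}
\vp^*=\min_{\lambda\in\R^m}\Big\{\vp(\lambda):=\frac1n\sum_{i=1}^n\phi_i(\la a_i,\lambda\ra)-\la b,\lambda\ra\Big\}.
\end{equation}

\begin{assumption}\label{as}
For an integer $p\ge0$, every $\phi_i:\R\to\R$ is convex and $\phi_i^{(p)}$ is $M_p$-Lipschitz. Problem~\eqref{eq:dual} has a minimizer with $\|A^\top\lambda^*\|_\infty\le R$. The numbers $M_p$ and $R$ are known. So is a number $G\ge M_pR^p$ with $\phi_i'(4R)-\phi_i'(-4R)\le G$ for all $i$; for $p=0$ we take $G=2M_0$.
\end{assumption}

One \emph{oracle call} returns exactly one of the vectors $Ax$, $A^\top\lambda$ or $(ADA^\top)^{-1}g$, with the arguments and the positive diagonal matrix $D$ chosen by the method. A Newton step for~\eqref{eq:dual} costs $O(1)$ calls. Computations that do not involve $A$ are not counted. In our method they are vector operations and evaluations of univariate integrals.

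Counting such linear systems is standard in regression and linear programming. Interior-point methods use $\tilde O(\sqrt n)$ of them~\cite{NN}, and $\tilde O(\sqrt m)$ for linear programs~\cite{LS}. Reweighted least squares and width reduction give bounds with a cube root of the dimension~\cite{CKMST,EV,ABS,ENV}. For $\ell_q$ regression, the bounds of~\cite{AKPS,JLS} have the exponent of the optimal tensor method. Acceleration with a ball oracle~\cite{CJJ} is the limit of tensor acceleration as $p\to\infty$, and has been combined with Lewis weights in~\cite{JLS,MP}. For $p=0$, smoothing~\cite{Nes05} and splitting methods (see, e.g.,~\cite{LMYZ}) converge at the rate $k^{-1}$. For $p\ge1$, we know of no bound under Assumption~\ref{as} that beats the tensor rate before the interior-point threshold.

We show that the exponent can be more than doubled, and that deterministic methods cannot go further before this threshold. Table~\ref{tab} summarizes Theorems~\ref{th:main} and~\ref{th:lower}. For $p\ge1$ and $k\ge d^{1/3}$, the residual improves on the tensor bound by the factor $(k^3/d)^{(p+1)/2}$, up to logarithms.

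\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
\hline
\textbf{Order}&\textbf{Earlier upper bound}&\textbf{Upper bound (here)}&\textbf{Lower bound (here)}\\
\hline\hline
$p=0$&$k^{-1}$&$k^{-2}$&$k^{-2}$\\
$p=1$&$k^{-2}$&$d\,k^{-5}$&$n\,k^{-5}$\\
$p\ge2$&$d^{(p-1)/2}k^{-(3p+1)/2}$&$d^{p}k^{-(3p+2)}$&$n^pk^{-(3p+2)}$\\
\hline
\end{tabular}
\caption{Residual after $k$ calls under Assumption~\ref{as}, in units of $M_pR^{p+1}$ and up to logarithmic factors. Here $d=n$, or $d=m$ with randomization. For $p\ge2$ the earlier bound counts tensor steps. For $p\ge1$ our upper bound needs $k\ge d^{1/3}$ and our lower bound is shown for $k\ge n^{1/3}$. The lower bound is for deterministic methods and $k\le\sqrt n/1400$.}
\label{tab}
\end{table}

Several ingredients come from earlier work. Small gradients are obtained by regularization and restarts, as in~\cite{Nes12,DOGUI}. Our inner solver combines~\cite{MS} with~\cite{CJJ}, in the spirit of~\cite{KGD}. Smoothing by convolution is classical; see~\cite{DBW}. The geometry behind our choice of norm is related to the rounding of nearly symmetric convex sets~\cite{BF08}. Barrier weights are adapted for a similar purpose in algorithms for unit-capacity flows~\cite{KLS}, which rely on solvers specific to graphs. The lower bound uses a resisting oracle~\cite{NY}, a reweighting lemma from~\cite{CLM}, and the freezing of coordinates familiar from discrepancy theory~\cite{BF81}. Our own contributions are the procedure that adapts the widths and the norm, its analysis for every $p$, and the lower bound for this class.

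Section~\ref{sec:mot} gives examples and the idea of the method. Section~\ref{sec:pre} collects auxiliary results. Section~\ref{sec:upper} presents the method and its complexity, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conc} lists what remains open.

\medskip\noindent\textbf{Notation.}
For $H\succeq0$ we write $\|z\|_H=\la Hz,z\ra^{1/2}$, and for $H\succ0$ we write $\|g\|_H^*=\|g\|_{H^{-1}}$. A twice differentiable function $\Psi$ is \emph{$(r,c)$-stable} in $\|\cdot\|_H$ if $\nabla^2\Psi(z')\preceq c\nabla^2\Psi(z)$ whenever $\|z-z'\|_H\le r$. It is \emph{separable} if it is a linear function plus a sum of convex functions of the forms $\la a_i,\cdot\ra$. The segment $[t,t+h]$ is defined for either sign of $h$. Positive constants $c_p,C_p$ depend only on $p$ and may change between lines. In our bounds, $\tilde O$ hides a factor $C_p\ln^{O(1)}(2+nGR/\e)$.

\section{A motivating example: separable problems with linear constraints}\label{sec:mot}

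If $f_i(x)=c_ix$ on $[0,1]$, then~\eqref{eq:primal} is a linear program with box constraints. Here $\phi_i(t)=(t-c_i)_+$ and $p=0$. Least absolute deviations, quantile regression and hinge-loss classification also have the form~\eqref{eq:dual} with $p=0$. In these models $R$ bounds the predictions of an optimal linear predictor.

Higher orders arise from power regularization, an alternative to entropy in optimal transport. For $p\ge1$,
\[
f_i(x)=c_ix+\frac{p\gamma}{p+1}x^{1+1/p}\ \ (x\ge0)
\qquad\text{gives}\qquad
\phi_i(t)=\frac{(t-c_i)_+^{p+1}}{(p+1)\gamma^p},\quad M_p=\frac{p!}{\gamma^p}.
\]
The case $p=1$ also covers the Huber and squared hinge losses. In that case the primal point $x_i(\lambda)=\phi_i'(\la a_i,\lambda\ra)$ satisfies $\frac1n\|x(\lambda)-x^*\|_2^2\le2M_1(\vp(\lambda)-\vp^*)$. A rate for the dual residual is then also a rate for the mean squared primal error.

In the norm $\|A^\top\lambda\|_2/\sqrt n$, the minimizer has norm at most $R$, and $\nabla^p\vp$ has Lipschitz constant $n^{(p-1)/2}M_p$ for $p\ge1$. This gives the tensor bound in Table~\ref{tab}. Lewis weights replace $n$ by $m$, as in~\cite{JLS}.

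A fixed norm ignores the fact that each $\phi_i$ matters only near its optimal argument. A term that is almost affine there can be smoothed over a wide window at little cost. Now suppose the smoothed objective has a small gradient at some point. Then convexity confines the level set to a weighted $\ell_1$ ball, in which each weight is the product of width and curvature. The bound $R$ turns this into a Euclidean ball with the same weights. In that norm the problem is much better conditioned.

\section{Preliminaries}\label{sec:pre}

We first recall two acceleration results. The first is the A-HPE scheme with the constant step $1/\Lambda$ and relative error $1/2$.

\begin{theorem}[{\cite[Section 3]{MS}}]\label{th:ms}
Let $\Psi$ be convex and differentiable, with a minimizer within $\|\cdot\|_H$-distance $\rho$ of the starting point. At iteration $k$ the A-HPE scheme forms a point $\tilde z_k$ and asks for a point $y_k$ with
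\begin{equation}\label{eq:hpe}
\|\nabla\Psi(y_k)+\Lambda H(y_k-\tilde z_k)\|_H^*\le\tfrac\Lambda2\|y_k-\tilde z_k\|_H .
\end{equation}
It then uses one gradient and one system with $H$. For every $N\ge1$,
\[
\Psi(y_N)-\min\Psi\le\frac{2\Lambda\rho^2}{N^2},\qquad\sum_{k=1}^Nk^2\|y_k-\tilde z_k\|_H^2\le6\rho^2 .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorems 6 and 9]{CJJ}}]\label{th:ball}
Let $\Psi$ be $(r,3)$-stable with $\Lambda H\preceq\nabla^2\Psi\preceq\chi\Lambda H$. Let its minimizer be within distance $\rho$ of the starting point, and let $\omega\in(0,1/2)$. A point with residual at most $\omega\Lambda\rho^2$ can be found with
\[
O\Big(\big(1+(\rho/r)^{2/3}\big)\ln^4\frac{\chi(2+\rho/r)}{\omega}\Big)
\]
gradients and systems with matrices $H$ and $\nabla^2\Psi(z)+\tau H$, $\tau\ge0$.
\end{theorem}

When $r>\rho$, the cited theorems are applied with $r$ replaced by $\rho$.

\begin{lemma}\label{lem:weights}
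Let $d=n$ or $d=m$. The following can be computed with $\tilde O(1)$ calls, deterministically if $d=n$ and with high probability if $d=m$.
\begin{enumerate}
\item[(a)] A matrix $H_0=AW_0A^\top$ with $W_0\succ0$ diagonal, $\operatorname{tr}W_0\le2d$ and $\|a_i\|_{H_0}^*\le1$ for all $i$.
\item[(b)] For a given diagonal $W\succ0$, numbers $\ell_i\ge(\|a_i\|^*_{AWA^\top})^2$ with $\sum_iW_{ii}\ell_i\le2d$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d=n$ take $W_0=I$ and $\ell_i=1/W_{ii}$. For $d=m$, part (a) is the computation of $\ell_\infty$ Lewis weight overestimates~\cite{CCLY,JLS}. Part (b) is the estimation of leverage scores within a factor $2$ by random projection~\cite{SS}; these scores sum to $m$.
\end{proof}

The order $p\ge1$ enters our analysis only through the next inequality.

\begin{lemma}\label{lem:poly}
Let $p\ge1$, and let $\phi$ be convex with $M$-Lipschitz $p$-th derivative. For all $t\in\R$, $\ell>0$ and either sign,
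\[
\sup_{|u|\le\ell}\phi''(t+u)\le C_pM\ell^{p-1}+\frac{C_p}{\ell}\int_{[t,t\pm\ell]}\phi'' .
\]
\end{lemma}
\begin{proof}
For $p=1$ we can choose a version of $\phi''$ bounded by $M$. For $p\ge2$, on $[t-\ell,t+\ell]$ the function $\phi''$ is within $M\ell^{p-1}$ of its Taylor polynomial $q$ of degree $p-2$. Equivalence of norms on polynomials gives $\sup_{[t-\ell,t+\ell]}|q|\le C_p\ell^{-1}\int_{[t,t\pm\ell]}|q|$. It remains to use $|q|\le\phi''+M\ell^{p-1}$.
\end{proof}

Finally, we study smoothing. Let $\xi$ have density $\frac12\ee^{-|\xi|}$. For a convex $\psi:\R\to\R$ and a \emph{width} $\sigma\ge0$, define the smoothed function and its \emph{bias} by
\[
\psi_\sigma(t)=\E\,\psi(t+\sigma\xi),\qquad\beta(t,\sigma)=\psi_\sigma(t)-\psi(t)\ge0 .
\]
The function $\psi_\sigma(t)$ is jointly convex in $(t,\sigma)$.

\begin{lemma}\label{lem:smooth}
Let the measure $\nu=\psi''$ give mass at most $U$ to every interval of length $1$. Let $L\ge2$, $\ee^{-L/2}\le\sigma\le1$ and $\zeta=6UL\ee^{-L/2}$. Write $\beta=\beta(t,\sigma)$.
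\begin{enumerate}
\item[(a)] The function $\psi_\sigma$ is $C^2$, and $\beta=\sigma^2\psi_\sigma''(t)=\frac\sigma2\int\ee^{-|u-t|/\sigma}\nu(du)$. Hence $\psi_\sigma''(t')\le\ee^{|t'-t|/\sigma}\psi''_\sigma(t)$. If all intervals of length $v$ have mass at most $S$, then $\psi_\sigma''\le2S/\min\{\sigma,v\}$.
\item[(b)] If $\sigma\le\sigma'\le\min\{1,(1+1/L)\sigma\}$, then $\beta(t,\sigma')\le6\beta+\zeta$.
\item[(c)] If $\nu$ has a density, then $\psi_\sigma''(t)\le\sup_{|u|\le L\sigma}\psi''(t+u)+\zeta$.
\item[(d)] For every $h\in\R$,
\[
\max\Big\{\frac{\beta|h|}{\sigma},\ \frac{|h|}4\nu\big([t,t+h/4]\big)\Big\}\le\psi(t+h)-\psi(t)-\psi_\sigma'(t)h+2L\beta+\zeta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t=0$. Up to an affine function, $\psi$ is a mixture, with weights $\nu(du)$, of the hinges $(z-u)_+$ for $u\ge0$ and $(u-z)_+$ for $u<0$. The two kinds of hinge differ by affine functions, which affect none of the quantities above. Since $\E(z+\sigma\xi)_+=z_++\frac\sigma2\ee^{-|z|/\sigma}$, the identities in (a) follow. The last bound in (a) follows by summing over consecutive intervals of length $\min\{\sigma,v\}$. Summing over intervals of length $\sigma$ also gives the tail estimate
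\begin{equation}\label{eq:tail}
\int_{|u|>L\sigma}\Big(1+\frac{|u|}\sigma\Big)\ee^{-|u|/\sigma}\nu(du)\le2U\sum_{k\ge0}(1+L+k)\ee^{-L-k}\le6UL\ee^{-L}\le\sigma\zeta .
\end{equation}
This proves (c). For (b), note that $\sigma'\le2\sigma$ and that $\ee^{-|u|/\sigma'}\le\ee\cdot\ee^{-|u|/\sigma}$ when $|u|\le L\sigma'$. The remaining $u$ are covered by~\eqref{eq:tail} with $\sigma'$.

For (d), we may assume $h>0$ by symmetry. Put $y(u)=\ee^{-|u|/\sigma}$. Then $\psi(h)-\psi(0)-\psi_\sigma'(0)h=\int\Gamma\,d\nu$, where
\[
\Gamma(u)=\tfrac h2y(u)\quad(u\le0),\qquad\Gamma(u)=(h-u)_+-\tfrac h2y(u)\quad(u\ge0).
\]
Since $(h-u)_+\ge(h-u)y(u)$, we have $\Gamma(u)+|u|y(u)\ge\frac h2y(u)$ for all $u$. Moreover, $\Gamma(u)\ge h/4$ on $[0,h/4]$. Integrate these inequalities, and use $\int|u|y\,d\nu\le2L\beta+\zeta$, which follows from (a) and~\eqref{eq:tail}.
\end{proof}

\section{Near-optimal methods with a linear-system oracle}\label{sec:upper}

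Subsection~\ref{sec:inner} gives a method that makes the gradient small in a fixed norm. Subsection~\ref{sec:split} shows how a point with small gradient produces a new norm. Subsection~\ref{sec:alg} combines the two.

\subsection{Gradient norm minimization in a fixed norm}\label{sec:inner}

\begin{lemma}\label{lem:inner}
Let $H=AWA^\top$ with $W\succ0$ diagonal. Let $\Psi=\Psi_1+\Psi_2$, where both summands are separable and $C^2$, $\Psi_1$ is $(r,\ee)$-stable, $\nabla^2\Psi_2\preceq\Lambda H$, and $\nabla^2\Psi\preceq\bar\Lambda H$. Let a minimizer of $\Psi$ lie within distance $\varrho$ of $\bar\lambda$, and let $\alpha>0$. Then a point $\lambda$ with
\[
\Psi(\lambda)\le\min\Psi+\alpha,\qquad\|\nabla\Psi(\lambda)\|_H^*\le2\alpha/\varrho
\]
can be found deterministically with $O\big(1+\sqrt{\Lambda\varrho^2/\alpha}+(\varrho/r)^{2/3}\big)$ calls, up to a factor polylogarithmic in $2+(\Lambda+\bar\Lambda)\varrho^2/\alpha+\varrho/r$.
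\end{lemma}
\begin{proof}
Let $\mu=\alpha/\varrho^2$. Increasing $\Lambda$ and $\bar\Lambda$ if necessary, assume $\mu\le\Lambda\le\bar\Lambda$. The minimizer $\lambda_\mu$ of $\Psi_\mu=\Psi+\frac\mu2\|\cdot-\bar\lambda\|_H^2$ satisfies
\[
\|\lambda_\mu-\bar\lambda\|_H\le\varrho,\qquad\Psi(\lambda_\mu)\le\min\Psi+\alpha/2,\qquad\|\nabla\Psi(\lambda_\mu)\|_H^*\le\alpha/\varrho .
\]
So it suffices to approach $\lambda_\mu$ within distance $\varrho\mu/(4\bar\Lambda)$. By strong convexity, $N=\lceil4\sqrt{\Lambda/\mu}\rceil$ iterations of Theorem~\ref{th:ms} on $\Psi_\mu$ halve the distance to $\lambda_\mu$. Hence logarithmically many restarts are enough.

It remains to solve~\eqref{eq:hpe}. Let $\Psi_k=\Psi_\mu+\frac\Lambda2\|\cdot-\tilde z_k\|_H^2$. Its Hessian is $\nabla^2\Psi_1$ plus a matrix between $\Lambda H$ and $3\Lambda H$. Thus $\Psi_k$ satisfies Theorem~\ref{th:ball} with $\chi=3\bar\Lambda/\Lambda$, and each system in that theorem costs one call.

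Let $z$ minimize $\Psi_k$, and put $\rho_k=\|z-\tilde z_k\|_H$. The gradient at $\tilde z_k$ determines $\rho_k$ within a factor $\chi$. Starting from the lower estimate, double a guess $\rho$. For each guess run the method of Theorem~\ref{th:ball} with $\omega=1/(128\chi^2)$ for the stated number of steps, and test~\eqref{eq:hpe}. When $\rho_k\le\rho\le2\rho_k$, the output is within $\rho_k/(4\chi)$ of $z$ and passes the test. Conversely, any $y_k$ that passes has $\|y_k-z\|_H\le\frac12\|y_k-\tilde z_k\|_H$, so $\rho_k\le\frac32\|y_k-\tilde z_k\|_H$.

Up to logarithms, one restart therefore costs $N+\sum_k(\rho_k/r)^{2/3}$ calls. By H\"older's inequality and Theorem~\ref{th:ms},
\[
\sum_{k\le N}\rho_k^{2/3}\le\Big(\sum_{k\le N}k^2\rho_k^2\Big)^{1/3}\Big(\sum_{k\le N}\frac1k\Big)^{2/3}=O\big(\varrho^{2/3}\ln N\big).\qedhere
\]
\end{proof}

\subsection{From a small gradient to a new norm}\label{sec:split}

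Rescale so that $R=1$. The Lipschitz constant becomes $M=M_pR^{p+1}$, and we keep the letter $G$ for the rescaled bound $GR\ge M$. An optimality condition at $\lambda^*$ gives $\vp(0)-\vp^*\le G$, so we may assume $\e<G$. Define
\[
L=\lceil C\ln(2nG/\e)\rceil,\qquad\eta=\frac1{200L^2},\qquad\zeta=54GL\ee^{-L/2},
\]
where the absolute constant $C$ is so large that $L\ge8$ and $4n\zeta\le\eta\e$. Choose the scale
\begin{equation}\label{eq:v}
v=\frac1L\quad(p=0),\qquad v=\min\Big\{\frac1L,\Big(\frac{d^2\e^3}{M^3}\Big)^{\frac1{3p+2}}\Big\}\quad(p\ge1).
\end{equation}
In both cases $\ee^{-L}\le v\le1/L$.

We replace $\vp$ by a penalized function
\[
F(\lambda)=\sum_j\psi_j(\la a_j,\lambda\ra)-\la b,\lambda\ra ,
\]
whose convex terms are of two kinds, \emph{light} and \emph{heavy}.

For $p=0$ there are $n$ terms, all light: $\psi_i(t)=\frac1n\big(\phi_i(t)+M(|t|-1)_+^2\big)$.

For $p\ge1$, let $\hat\phi_i$ equal $\phi_i$ on $[-4,4]$ and continue along its tangents outside. This keeps $\lambda^*$ a minimizer. Put $\kappa=C_pMv^{p-1}$, with the constant of Lemma~\ref{lem:poly}, and $\pi(t)=4G\,\E(|t+v\xi|-2)_+$. Split $\frac1n\hat\phi_i+\pi$ into a light term $\psi_i$ and a heavy term $\psi_{n+i}$ with
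\[
\psi_i''=\tfrac1n\min\{\hat\phi_i'',\kappa\},\qquad\psi_{n+i}''=\tfrac1n(\hat\phi_i''-\kappa)_++\pi'',\qquad a_{n+i}=a_i .
\]

In both cases let $\nu_j=\psi_j''$, $F^*=\min F$ and $\cL_\delta=\{\lambda:F(\lambda)\le F^*+\delta\}$. For a vector of widths $\sigma$, set
\[
\Phi(\lambda,\sigma)=\sum_j\psi_{j,\sigma_j}(\la a_j,\lambda\ra)-\la b,\lambda\ra .
\]
This function is jointly convex, and $\Phi(\lambda,\sigma)\ge\Phi(\lambda,0)=F(\lambda)$.

\begin{lemma}\label{lem:F}
The following statements hold, with $S=C_pMv^p$.
\begin{enumerate}
\item[(a)] Each $\nu_j$ gives mass at most $9G$ to intervals of length $1$. If $j$ is light, it gives mass at most $S/n$ to intervals of length $v$.
\item[(b)] $\vp^*\le F^*\le\vp^*+\e/2$ and $\Phi(0,\one/L)\le F^*+3G$.
\item[(c)] Let $\delta\le3G$, $\lambda\in\cL_\delta$ and $t=A^\top\lambda$. Then $\vp(\lambda)\le F(\lambda)$. If $p\ge1$, then $\|t\|_\infty\le3$. If $p=0$, then $\frac Mn\sum_i(|t_i|-1)_+^2\le\delta$.
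\item[(d)] If $p\ge1$, $0<\ell\le v$ and $I=[t,t\pm\ell]\subset[-4,4]$, then
\[
\sup_{|u|\le\ell}\psi''_{n+i}(t+u)\le\frac{C_p}\ell(\nu_i+\nu_{n+i})(I).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $p=0$, part (a) holds with $S=4M$. The penalty is nonnegative and vanishes at $\lambda^*$, which gives $F^*=\vp^*$ and (c). By Lemma~\ref{lem:smooth}(a), the total bias at width $1/L$ is at most $8M/L\le G$. This gives (b).

Let $p\ge1$. The total masses of $\hat\phi_i''$ and $\pi''$ are at most $G$ and $8G$, so (a) holds with $S=\kappa v$. On $[-1,1]$ we have $\pi\le4G\ee^{-L}\le\e/(2n)$, which gives the first claim in (b). Next,
\[
\E\,\pi(\xi/L)\le4G\,\E\big[(v|\xi|-1)_++(|\xi|/L-1)_+\big]\le4G\ee^{-L}.
\]
The functions $\frac1n\hat\phi_i$ contribute total bias at most $G/(2L)$ at width $1/L$. Together with $\vp(0)\le\vp^*+G$, this proves (b).

On $\cL_\delta$ we have $\sum_i\pi(t_i)\le\delta+\e/2\le4G$. Since $\pi(t)\ge4G(|t|-2)_+$, part (c) follows. Finally, (d) follows from Lemma~\ref{lem:poly}, the choice of $\kappa$, and the fact that $\ln\pi''$ is $(1/v)$-Lipschitz.
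\end{proof}

By (a), Lemma~\ref{lem:smooth} applies to every term with the value of $\zeta$ chosen above.

Call a term \emph{narrow} if it is light and $\sigma_j\le v$. Given $(\lambda,\sigma)$, let $\beta_j$ be the bias of term $j$ at $t_j=\la a_j,\lambda\ra$. Define
\begin{equation}\label{eq:B}
B(\lambda,\sigma)=\sum_jw_ja_ja_j^\top,\qquad
w_j=\begin{cases}\beta_j/\sigma_j,&j\text{ narrow},\\ v\beta_j/\sigma_j^2,&\text{otherwise}.\end{cases}
\end{equation}
Thus $w_j$ is the curvature $\psi''_{j,\sigma_j}(t_j)$ multiplied by $\sigma_j$ or by $v$. The next lemma is the key estimate.

\begin{lemma}\label{lem:key}
Let $\e/2<\delta\le3G$ and $\ee^{-L/2}\le\sigma_j\le1/L$ for all $j$. Suppose that $\Phi(\lambda,\sigma)\le F^*+\delta$, $\lambda'\in\cL_\delta$ and $|\la\nabla_\lambda\Phi(\lambda,\sigma),\lambda'-\lambda\ra|\le\delta$. Then
\[
\|\lambda'-\lambda\|^2_{B(\lambda,\sigma)}\le C_pL^2\delta .
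\]
\end{lemma}
\begin{proof}
Put $h_j=\la a_j,\lambda'-\lambda\ra$. We have $\sum_j\beta_j=\Phi(\lambda,\sigma)-F(\lambda)\le\delta$ and
\[
\sum_j\big[\psi_j(t_j+h_j)-\psi_j(t_j)-\psi'_{j,\sigma_j}(t_j)h_j\big]=F(\lambda')-F(\lambda)-\la\nabla_\lambda\Phi(\lambda,\sigma),\lambda'-\lambda\ra\le2\delta .
\]
Summing Lemma~\ref{lem:smooth}(d) over $j$ gives
\begin{equation}\label{eq:l1}
\sum_j\frac{\beta_j|h_j|}{\sigma_j}\le3L\delta,\qquad\sum_j|h_j|\,\nu_j\big([t_j,t_j+h_j/4]\big)\le12L\delta .
\end{equation}

Let $p=0$. All terms are narrow, and $w_j\le8M/n$ by Lemma~\ref{lem:smooth}(a). Considering $|h_j|\le4$ and $|h_j|>4$ separately, we get
\begin{equation}\label{eq:h2}
h_j^2\le4\min\{|h_j|,4\}+8(|t_j|-1)_+^2+8(|t_j+h_j|-1)_+^2 .
\end{equation}
Multiply by $w_j$, sum, and use~\eqref{eq:l1} and Lemma~\ref{lem:F}(c).

Let $p\ge1$, so that $|h_j|\le6$. Every light term has $w_j\le\beta_j/\sigma_j$, hence $w_jh_j^2\le6\beta_j|h_j|/\sigma_j$. For a heavy term $j=n+i$ there are three cases.
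\begin{itemize}
\item If $v<L\sigma_j$, then $w_jh_j^2\le6L\beta_j|h_j|/\sigma_j$.
\item If $|h_j|<4L\sigma_j$, then $w_jh_j^2\le16L^2\beta_j$.
\item Otherwise $\ell=\min\{|h_j|/4,v\}\ge L\sigma_j$. Lemmas~\ref{lem:smooth}(c) and~\ref{lem:F}(d), together with $vh_j^2/\ell\le6|h_j|$, give
\[
w_jh_j^2\le C_p|h_j|\,(\nu_i+\nu_{n+i})\big([t_j,t_j+h_j/4]\big)+36\zeta .
\]
\end{itemize}
Sum these bounds and use~\eqref{eq:l1}, $\sum_j\beta_j\le\delta$ and $n\zeta\le\delta$.
\end{proof}

\subsection{The method and its complexity}\label{sec:alg}

Let $B_0=LAA^\top/n$ for $p=0$, and $B_0=L^2H_0/d$ for $p\ge1$, with $H_0$ from Lemma~\ref{lem:weights}(a). By Lemma~\ref{lem:F}(c), and~\eqref{eq:h2} when $p=0$,
\begin{equation}\label{eq:B0}
\|\lambda'-\lambda''\|_{B_0}^2=O(L^2)\qquad\text{for }\lambda',\lambda''\in\cL_\delta,\ \delta\le3G .
\end{equation}
Let $P=C_pL^6$ with a sufficiently large constant.

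Each phase of Algorithm~\ref{alg} first shrinks all widths, which reduces the bias. It then widens every term until some round supplies enough weight for that term. Different terms may obtain their weights in different rounds. This is why polylogarithmically many rounds suffice.

\begin{algorithm}[h]
\caption{Restarted method with adaptive widths and norm}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\delta=3G$, $\lambda=0$, $\sigma=\one/L$, $H=\delta B_0$.
\WHILE{$\delta>\e/2$}
\STATE Set $\bar\lambda=\lambda$, $H'=\delta B_0$ and $\sigma_j=\max\{\sigma_j/8,\ee^{-L/2}\}$. Make all terms active.\label{l:cool}
\FOR{$k=1,\dots,L^2$}
\STATE Obtain $\lambda$ from Lemma~\ref{lem:inner} for $\Phi(\cdot,\sigma)$, with $H$, $\bar\lambda$, $\varrho=\sqrt{P\delta}$, $\alpha=\eta\delta$.\label{l:solve}
\STATE Form $B=B(\lambda,\sigma)$ by~\eqref{eq:B} and set $H'=H'+B/\eta$.
\STATE Freeze each active narrow term with $\beta_j\ge\eta\delta/n$.\label{l:f1}
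\STATE If $p\ge1$, apply Lemma~\ref{lem:weights}(b) to $B$ and put $\ell_{n+i}=\ell_i$. Freeze each active term that is not narrow and has $\ell_j\le d\sigma_j^2/(v\eta\delta)$.\label{l:f2}
\STATE For each term that is still active, set $\sigma_j=\min\{(1+1/L)\sigma_j,1/L\}$.\label{l:heat}
\ENDFOR
\STATE Set $H=H'$ and $\delta=\delta/2$.
\ENDWHILE
\RETURN $\lambda$.
\end{algorithmic}
\end{algorithm}

For $p\ge1$ every heavy term has $w_j>0$, so Lemma~\ref{lem:weights}(b) does apply in line~\ref{l:f2}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold and let $\e>0$. Algorithm~\ref{alg} returns a point $\lambda$ with $\vp(\lambda)-\vp^*\le\e$. The number of oracle calls is
\[
\tilde O\bigg(1+\sqrt{\frac{M_0R}{\e}}\bigg)\quad\text{if }p=0,\qquad
\tilde O\bigg(d^{1/3}+\Big(\frac{d^pM_pR^{p+1}}{\e}\Big)^{\frac1{3p+2}}\bigg)\quad\text{if }p\ge1 .
\]
The method is deterministic if $p=0$ or $d=n$. For $d=m$ the statement holds with high probability.
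\end{theorem}

\begin{proof}
We condition on the success of all uses of Lemma~\ref{lem:weights}. We show that at the start of each phase there is a set $\cC$ of narrow terms such that
\begin{align}
&\Phi(\lambda,\sigma)\le F^*+\delta,\label{I1}\\
&\|\lambda'-\lambda''\|_H^2\le P\delta\quad\text{for all }\lambda',\lambda''\in\cL_\delta,\label{I2}\\
&H\succeq\sum_{j\in\cC}\frac{\delta}{n\sigma_j}a_ja_j^\top,\qquad(\|a_j\|_H^*)^2\le\frac{d\sigma_j^2}{v\delta}\quad\text{for }j\notin\cC .\label{I3}
\end{align}
For $p=0$ the set $\cC$ contains all terms. Initially these relations follow from Lemma~\ref{lem:F}(b), \eqref{eq:B0} and the definition of $B_0$, with $\cC=\emptyset$ when $p\ge1$. Assume they hold at the start of a phase, and denote the widths at that moment by $\bar\sigma$.

\emph{The cost of one round.} Throughout the phase, $\sigma_j\ge\bar\sigma_j/8$. Let $\Psi_2$ be the sum of the smoothed terms in $\cC$, and let $\Psi_1=\Phi(\cdot,\sigma)-\Psi_2$. For $j\in\cC$ we have $\bar\sigma_j\le v$, so Lemma~\ref{lem:smooth}(a) gives $\psi''_{j,\sigma_j}\le16S/(n\bar\sigma_j)$. By~\eqref{I3},
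\[
\nabla^2\Psi_2\preceq\Lambda H,\qquad\Lambda=16S/\delta .
\]
For $j\notin\cC$, a step of $H$-norm at most $r=\frac18\sqrt{v\delta/d}$ changes $t_j$ by at most $\sigma_j$. Hence $\Psi_1$ is $(r,\ee)$-stable. For $p=0$ it is linear, and we take $r=\infty$. All curvatures are at most $18G\ee^{L/2}$, and~\eqref{I3} gives $(\|a_j\|_H^*)^2\le n/(v\delta)$ for all $j$. So we can take $\bar\Lambda=\ee^{O(L)}$.

Suppose that $\min\Phi(\cdot,\sigma)\le F^*+\delta$. Then a minimizer lies in $\cL_\delta$, as does $\bar\lambda$. By~\eqref{I2}, Lemma~\ref{lem:inner} applies in line~\ref{l:solve}. It uses
\begin{equation}\label{eq:cost}
\tilde O\Big(1+\sqrt{S/\delta}+(d/v)^{1/3}\Big)
\end{equation}
calls, where the last term is absent for $p=0$.

\emph{The bias stays small.} Let $\lambda_F$ minimize $F$. Joint convexity and~\eqref{I1} give
\[
\Phi\big(\tfrac78\lambda_F+\tfrac18\bar\lambda,\ \bar\sigma/8\big)\le F^*+\delta/8 .
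\]
The bias of a term at width $\ee^{-L/2}$ is at most $\zeta$. Thus, after line~\ref{l:cool}, we have $\min\Phi(\cdot,\sigma)\le F^*+\delta/8+\eta\delta$.

Consider one round. Line~\ref{l:solve} loses at most $\eta\delta$. The narrow terms that remain active have total bias at most $\eta\delta$. Every other term that remains active satisfies
\[
\beta_j=\frac{w_j\sigma_j^2}v\le w_j\ell_j\,\frac{\eta\delta}d ,
\]
so these terms have total bias at most $2\eta\delta$. By Lemma~\ref{lem:smooth}(b), line~\ref{l:heat} increases $\Phi(\lambda,\sigma)$ by at most $18\eta\delta+2n\zeta\le19\eta\delta$. Since $(20L^2+1)\eta\le1/8$, induction over the rounds shows that
\[
\Phi(\lambda,\sigma)\le F^*+\delta/4
\]
after every execution of lines~\ref{l:solve} and~\ref{l:heat}. This justifies every use of Lemma~\ref{lem:inner} and proves~\eqref{I1} for the next phase.

\emph{The level set is small in the new norm.} In each round $\lambda\in\cL_\delta$. For any $\lambda'\in\cL_\delta$, Lemma~\ref{lem:inner} and~\eqref{I2} give
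\[
|\la\nabla_\lambda\Phi(\lambda,\sigma),\lambda'-\lambda\ra|\le\frac{2\alpha}\varrho\cdot\varrho\le\delta .
\]
By Lemma~\ref{lem:key}, the squared diameter of $\cL_\delta$ in $\|\cdot\|_B$ is at most $C_pL^2\delta$. This constant does not depend on $P$. Together with~\eqref{eq:B0}, the squared diameter in the final $\|\cdot\|_{H'}$ is at most
\[
O(L^2\delta)+\frac{L^2}\eta\,C_pL^2\delta\le\frac{P\delta}2 .
\]
This proves~\eqref{I2} for the next phase.

\emph{Every term has enough weight.} A frozen term keeps its width until the phase ends. Let the new set $\cC$ consist of the terms frozen in line~\ref{l:f1}. In its round, each of them contributed to $H'$ the weight $w_j/\eta\ge\delta/(n\sigma_j)$. A term frozen in line~\ref{l:f2} satisfies
\[
(\|a_j\|_{H'}^*)^2\le\eta\ell_j\le\frac{d\sigma_j^2}{v\delta}.
\]
A term that is never frozen ends with $\sigma_j=1/L$, because $(1+1/L)^{L^2}\ge\ee^{L/2}$. If $p=0$, add it to $\cC$; the summand $\delta B_0$ gives it the weight $\delta/(n\sigma_j)$. If $p\ge1$, that summand gives $(\|a_j\|_{H'}^*)^2\le d\sigma_j^2/\delta$. Halving $\delta$ only weakens~\eqref{I3}, so it holds for the next phase.

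\emph{Conclusion.} At termination, \eqref{I1} and Lemma~\ref{lem:F} give
\[
\vp(\lambda)\le F(\lambda)\le F^*+\e/2\le\vp^*+\e .
\]
There are $O(L)$ phases of $L^2$ rounds. Since $\delta>\e/2$ and $S=C_pMv^p$, the total cost by~\eqref{eq:cost} is $\tilde O(1+\sqrt{M/\e})$ for $p=0$. For $p\ge1$ it is
\begin{equation}\label{eq:balance}
\tilde O\Big(\sqrt{Mv^p/\e}+(d/v)^{1/3}\Big).
\end{equation}
At the second value of $v$ in~\eqref{eq:v}, both summands equal $(d^pM/\e)^{1/(3p+2)}$. If $1/L$ is the smaller value, the first summand only decreases and the second is $\tilde O(d^{1/3})$.
\end{proof}

\begin{remark}
For $p=0$ we have $\nabla^2\Phi\preceq\Lambda H$. Line~\ref{l:solve} can therefore use the fast gradient method on the regularized function. The whole run then involves only $O(L)$ different matrices, one for each phase.
\end{remark}

\begin{remark}
Suppose that, instead of the Lipschitz condition on $\phi_i^{(p)}$, each $\ln\phi_i''$ is $(1/\gamma)$-Lipschitz, as for the logistic loss. Then Lemma~\ref{lem:F}(d) holds with $\kappa=0$ and $v=\min\{\gamma/R,1/L\}$, where $L$ is enlarged by $\ln(1+R/\gamma)$. Now $S=0$, and the same proof gives $\tilde O\big(d^{1/3}(1+R/\gamma)^{1/3}\big)$ calls, polylogarithmic in $1/\e$. The methods of~\cite{CJJ} and~\cite{ABS,ENV} depend on $R/\gamma$ with exponents $2/3$ and $1$, respectively.
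\end{remark}

\section{Lower complexity bound for deterministic methods}\label{sec:lower}

We construct the row space of $A$ while the method runs. The adversary keeps two positive vectors. The vector $x$ can still be placed in the row space, and it will give an optimal solution. The vector $s$ is orthogonal to every point of the row space that the method has seen, and it certifies that these points are poor. The first lemma shows that one more query can be answered after both vectors are perturbed.

\begin{lemma}\label{lem:split}
Let $\cU\perp\cZ$ be subspaces of $\R^n$ with $\dim\cU+\dim\cZ+4<n$. Let $x\perp\cZ$, $s\perp\cU$ and $y\in\R^n$. Let nonzero vectors $g,h$ be orthogonal to each other and to $\cU,\cZ,x,s,y$, and let $\|g\|_2\|h\|_2\ge2|\la x,s\ra|$. Then $y=u+z$, where
\[
u\perp\mathcal S:=\cZ+\R(s+h),\qquad z\perp\mathcal X:=\cU+\R(x+g),\qquad u\perp z .
\]
\end{lemma}
\begin{proof}
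Inner products with $g$ and $h$ show that $\mathcal X\cap\mathcal S=\{0\}$. So the linear conditions $u\perp\mathcal S$ and $z=y-u\perp\mathcal X$ are consistent. Maximize $\la u,y-u\ra$ subject to them. At the maximum, $z-u\in\mathcal X+\mathcal S$. Hence $u=x_1+q$ and $z=s_1+q$ for some $x_1\in\mathcal X$, $s_1\in\mathcal S$ and $q\in\R^n$. Using $u\perp s_1$ and $z\perp x_1$, we get
\[
\la u,z\ra=\|q\|_2^2+\la x_1,q\ra=\|q\|_2^2-\la x_1,s_1\ra .
\]
Let $\alpha$ and $\alpha'$ be the coefficients of $x+g$ in $x_1$ and of $s+h$ in $s_1$. Then $\la x_1,s_1\ra=\alpha\alpha'\la x,s\ra$. The components of $2q=y-x_1-s_1$ along $g$ and $h$ give
\[
4\|q\|_2^2\ge\alpha^2\|g\|_2^2+\alpha'^2\|h\|_2^2\ge4|\alpha\alpha'\la x,s\ra| .
\]
Thus $\la u,z\ra\ge0$. Choose $e$ orthogonal to $\mathcal X,\mathcal S,u,z$ with $\|e\|_2^2=\la u,z\ra$, and replace $(u,z)$ by $(u+e,z-e)$.
\end{proof}

\begin{lemma}[{\cite[Lemma 1]{CLM}}]\label{lem:coh}
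Let $Y$ be a matrix with $r$ columns, and let $\theta>0$. There is a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $r/\theta$ of them different from $1$, such that the orthogonal projector onto the range of $\Omega Y$ has all diagonal entries at most $\theta$.
\end{lemma}

Fix an integer $1\le N\le\sqrt n/1400$ and put $m=\lfloor n/2\rfloor$. Define
\[
\Gamma=\frac n{300N},\qquad\Theta=(6400N)^2,\qquad K_s=\min\{\Gamma,\Theta\},\qquad K_x=\Theta/K_s .
\]
Since $\Gamma\ge6400N$, we have $1\le K_x,K_s\le\Gamma$.

\begin{lemma}\label{lem:adv}
Consider a deterministic method that makes at most $N$ calls. There are a matrix $A\in\R^{m\times n}$ with $AA^\top=I$ and vectors $x,s\in\R^n$ such that the output $\lambda$ of the method on $A$ satisfies
\[
x\in\operatorname{range}A^\top,\qquad\la s,A^\top\lambda\ra=0,\qquad\tfrac12\le x_i\le3K_x,\qquad\t\frac12\le s_i\le3K_s .
\]
\end{lemma}
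\begin{proof}
The adversary keeps subspaces $\cU\perp\cZ$ of $\R^n$, a linear isometry $T$ from a subspace of $\R^m$ onto $\cU$, and vectors $x\perp\cZ$ and $s\perp\cU$. It commits that $A^\top$ extends $T$ and that $A\cZ=0$. Initially the subspaces are trivial and $x=s=\one$.

\emph{Reduction to projections.} To answer $A^\top\lambda$, extend $T$ if necessary. The new direction is mapped to a unit vector orthogonal to $\cU,\cZ,s$.

A \emph{projection query} $(D,y)$ asks for $u\in\operatorname{range}A^\top$ such that $z=D(y-u)\in\ker A$. After choosing $u$, the adversary adds $u$ to $\cU$ and $z$ to $\cZ$, and extends $T$. The query $(I,y)$ gives $Ay=T^{-1}u$. The query $(D,D^{-1}A^\top g)$ gives $(ADA^\top)^{-1}g=T^{-1}u$. So each call needs at most one product with $A^\top$ and one projection. During the run, $\dim\cU\le2N$ and $\dim\cZ\le N$.

\emph{The invariant.} Put $\theta=72N/n$. After $j$ projections we maintain
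\begin{equation}\label{eq:inv}
\begin{gathered}
x=\one+K_x\one_{I_x}-e_x,\qquad K_x|I_x|\le j\Gamma,\\
\|e_x\|_\infty\le\tfrac12,\qquad\|e_x\|_2\le\frac{2j\Gamma}{\sqrt n}+\Gamma\sqrt{j\theta},
\end{gathered}
\end{equation}
and the same relations for $s$, with $I_x\cap I_s=\emptyset$. For $j\le N$ they imply the entrywise bounds of the lemma, as well as
\[
0<\la x,s\ra\le3n,\qquad|I_x|+|I_s|\le n/150,\qquad\|e_x\|_2,\|e_s\|_2\le\sqrt n/28 .
\]

\emph{One projection.} Given $(D,y)$, multiply $\cU,x,y,g$ by $D^{1/2}$ and $\cZ,s,h$ by $D^{-1/2}$. This preserves inner products between the two groups. We will apply Lemma~\ref{lem:split} to the scaled objects. Its hypotheses impose at most $3N+3\le6N$ homogeneous linear conditions on each of $g$ and $h$, besides their mutual orthogonality and the norm condition.

Sort the diagonal of $D$ and split the coordinates into an upper and a lower half. We support $g$ on the upper half and $h$ on the lower half. The scaled vectors are then orthogonal, and the product of their norms is at least $\|g\|_2\|h\|_2$.

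To construct $g$, remove from the upper half the set $I_x\cup I_s$ and all coordinates with $|(e_x)_i|>1/4$. There are at most $n/49$ of the latter. The remaining set $J$ has at least $n/3$ elements. For vectors supported on $J$, write the linear conditions as $Y^\top g=0$, and apply Lemma~\ref{lem:coh}. Let $\Pi$ be the projector in that lemma, and let $J'=\{i\in J:\Omega_{ii}=1\}$. Then $|J'|\ge n/4$.

For a set $I\subset J'$ of size $k=\lfloor\Gamma/K_x\rfloor$, put
\[
e=K_x\Omega\Pi\one_I,\qquad g=K_x\one_I-e .
\]
Since $Y^\top\Omega\Pi=Y^\top\Omega$ and $\Omega\one_I=\one_I$, we have $Y^\top g=0$. The entries of $\Pi$ are at most $\theta$ in absolute value, so $\|e\|_\infty\le\Gamma\theta\le1/4$.

The columns of $\Pi$ have squared norm at most $\theta$. For a uniformly random $I$ this gives
\[
\|\E e\|_2\le\frac{\Gamma}{\sqrt{|J'|}}\le\frac{2\Gamma}{\sqrt n},\qquad\E\|e-\E e\|_2^2\le K_x^2k\theta\le\Gamma^2\theta .
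\]
Hence some $I$ satisfies $\|e_x+e\|_2^2\le(\|e_x\|_2+2\Gamma/\sqrt n)^2+\Gamma^2\theta$. With this choice, $x+g$ satisfies~\eqref{eq:inv} for $j+1$. The $\ell_\infty$ bound is preserved because $e$ is supported on $J$. Also,
\[
\|g\|_2\ge\tfrac34K_x\sqrt k\ge\tfrac34\sqrt{K_x\Gamma/2}.
\]

Construct $h$ in the same way on the lower half, using $K_s$ and $e_s$. Then
\[
\|g\|_2\|h\|_2\ge\tfrac9{32}\Gamma\sqrt\Theta=6n\ge2\la x,s\ra .
\]
Apply Lemma~\ref{lem:split} and undo the scaling. We obtain $u$ and $z=D(y-u)$. After $x,s$ are replaced by $x+g,s+h$, all required orthogonality relations hold for the enlarged subspaces.

\emph{Completion.} When the method outputs $\lambda$, answer one more product $A^\top\lambda$. Then $A^\top\lambda\in\cU$, so it is orthogonal to $s$. The subspace $\cU+\R x$ is orthogonal to $\cZ$ and has dimension at most $2N+2\le m$. Also $\dim\cZ\le n-m$. Hence $T$ extends to an isometry $A^\top:\R^m\to\cZ^\perp$ whose range contains $x$. All the answers given are correct for this $A$.
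\end{proof}

\begin{theorem}\label{th:lower}
Let $p\ge0$, $M_p>0$, $R>0$ and $1\le N\le\sqrt n/1400$. For every deterministic method that makes at most $N$ oracle calls, there is a problem satisfying Assumption~\ref{as}, with $m=\lfloor n/2\rfloor$ and $G\le C_pM_pR^p$, on which its output satisfies
\[
\vp(\lambda)-\vp^*\ge c_p\frac{M_pR^{p+1}}{N^2}\min\Big\{1,\Big(\frac n{N^3}\Big)^p\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\tau=R/(6K_x)$, $b=0$ and $\phi_i(t)=\frac{M_p}{(p+1)!}(\tau-t)_+^{p+1}$. These data are fixed before the method starts. Take $A,x,s$ from Lemma~\ref{lem:adv}. The vector $2\tau x$ lies in the range of $A^\top$ and has entries in $[\tau,R]$. Thus $\vp^*=0$ and Assumption~\ref{as} holds.

For $t=A^\top\lambda$ we have $\sum_is_it_i=0$. Jensen's inequality with weights proportional to $s_i$ gives
\[
3K_s\sum_i(\tau-t_i)_+^{p+1}\ge\sum_is_i(\tau-t_i)_+^{p+1}\ge\|s\|_1\tau^{p+1}\ge\frac n2\tau^{p+1}.
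\]
Therefore $\vp(\lambda)\ge c_pM_pR^{p+1}/(\Theta K_x^p)$. It remains to substitute $\Theta=(6400N)^2$ and $K_x=\max\{1,\Theta/\Gamma\}$.
\end{proof}

Write $Q=M_pR^{p+1}/\e$. Theorem~\ref{th:lower} says that deterministic methods need at least
\[
c_p\min\big\{Q^{1/2},\ (n^pQ)^{1/(3p+2)},\ \sqrt n\big\}-1
\]
calls. For $p=0$ and $Q\le n$, the minimum is $Q^{1/2}$. For $p\ge1$ and $n^{2/3}\le Q\le n^{(p+2)/2}$, it is the middle term, which is then at least $n^{1/3}$. In both ranges it agrees with Theorem~\ref{th:main} for $d=n$, up to logarithmic factors.

\begin{remark}
The lower bound allows arbitrary positive weights and unlimited computation between calls. It does not cover randomized methods, or methods that read the entries of $A$ or of the Hessian. Likewise, Theorem~\ref{th:main} does not contradict the black-box bounds of~\cite{ASS,Nes21}, because it uses the individual terms of the objective.
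\end{remark}

\section{Conclusions}\label{sec:conc}

For separable duals satisfying Assumption~\ref{as}, a Lipschitz $p$-th derivative yields the rate $k^{-(3p+2)}$ in the number of Newton-type linear systems, with the dimension factors shown in Table~\ref{tab}. In the stated ranges this is optimal for deterministic methods up to logarithms. Gradient norm minimization plays a different role here than in~\cite{DOGUI}: a small gradient certifies the shape of the level set, and so supplies the norm for the next restart.

Several questions remain. Our guarantee concerns the dual residual, and we do not prove the same rate for the gradient norm of $\vp$ or for primal feasibility. We have no matching lower bound for randomized methods. For $p\ge1$ and $Q<n^{2/3}$, Theorems~\ref{th:main} and~\ref{th:lower} do not match. Finally, the logarithmic factors in Algorithm~\ref{alg} are large, and we have not tested it numerically.

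\end{document}
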